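\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cU}{\mathcal U}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}

\title{\bf A short proof of the central limit theorem for the adaptive
multidimensional increment ratio estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem (CLT) of Bardet and Dola for the
adaptive multidimensional increment ratio estimator of a memory parameter $d\in(-1/2,5/4)$. One $L^q$
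bound on a spectral density yields both a Gaussian approximation with a rate and the asymptotic
independence of distant scales. The stationary, boundary and nonstationary cases are treated together,
and no step relies on numerical evidence. The printed theorem omits two nondegeneracy conditions. We
make them explicit and show by examples that it is false if either one is dropped. We also find the exact
logarithmic exponent in the rate of convergence.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\in\Z}$ be a centered Gaussian time series, and let $-1/2<d<5/4$ and
$0<\beta\le\min(2,2d+1)$. Put $\nu=1$ if $d<1/2$ and $\nu=2$ otherwise. The following assumption is in
force throughout.

\medskip\noindent
{\bf Assumption $IG(d,\beta)$:} {\em The series $(X_t)$ if $\nu=1$, or $(X_t-X_{t-1})$ if $\nu=2$, is
stationary with covariances $\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)d\lambda$, where, for some
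$c_0>0$, $c_1\in\R$ and $\epsilon>0$,}
\[
f(\lambda)=|\lambda|^{2\nu-2-2d}\big(c_0+c_1|\lambda|^\beta+O(|\lambda|^{\beta+\epsilon})\big),
\qquad 0<|\lambda|<\pi .
\]

This is the class of Bardet and Dola (2012b), without their bound on $f'$. Their main result is their
Theorem 2, restated in Bardet and Dola (2016). It is a CLT, for $1/2\le d<5/4$ and $0<\beta\le2$, for an
estimator of $d$ built from increment ratio (IR) statistics at a scale chosen from the data. Our aim is to
prove it directly.

The existing proof is spread over three articles. Surgailis {\it et al.} (2008) introduced the IR
statistic and obtained its CLT from pointwise covariance bounds, truncated Hermite expansions and
cumulants. Bardet and Dola (2012a) passed to several scales for $d<1/2$. Using a selection rule from
Bardet {\it et al.} (2008), they located the selected scale up to powers of $\log N$. Bardet and Dola
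(2012b) added a separate argument for $d=1/2$, and a four-case bias computation based on expansions of
trigonometric integrals in five regimes. There the bias constants are found to be nonzero numerically, the
limiting covariance matrix is assumed invertible, and the adaptive step is referred to the earlier article.

We use no result from these articles. The proof rests on three observations.
\begin{enumerate}
\item The condition $d<5/4$ says that a certain rescaled spectral density lies in $L^q$ for some $q>2$.
H\"older's inequality then bounds both the correlation between two scales and the Hessian of the smoothed
statistic. The second order Poincar\'e inequality of Chatterjee (2009) turns the latter bound into a CLT
with a rate.
\item The second term of $f$ has the form of a leading term with parameter $d-\beta/2$. So the bias
follows from dominated convergence, and its sign from monotonicity in $d$.
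\item The probabilities of selecting a wrong scale are bounded by geometric series. Only boundedly many
scales therefore compete, and they are asymptotically independent of the larger scale at which the
estimator is computed.
\end{enumerate}
Second order Poincar\'e inequalities were applied to smooth functions of stationary Gaussian processes by
Nourdin {\it et al.} (2009) and Vidotto (2020). For other routes to CLTs at deterministic scales, see
Nourdin {\it et al.} (2011) and Bardet and Surgailis (2013). Removing a random index by asymptotic
independence is a classical idea, in the spirit of R\'enyi (1958).

The theorem cannot be proved exactly as printed, since it fails for some processes of the class, including
an ARIMA process. The leading bias coefficient must be nonzero, as Property 2.1 of Bardet and Dola (2012b)
takes for granted. Also, the selection criterion must not vanish by accident at a fixed small scale. These
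are Conditions (C1) and (C2) below, and the estimator itself is unchanged. The printed logarithmic
exponent needs a correction too, in the single case $d=1/2$, $\beta=2$, with $p\ge34$ scales.

Section \ref{MIR} states the results for deterministic scales and Section \ref{Adapt} those for the
adaptive estimator. The proofs are in Section \ref{proofs}, and two lemmas on Gaussian variables are in the
Appendix.

\section{The multidimensional increment ratio statistic}\label{MIR}

For $\ell\ge1$ set
\[
y_\ell(k):=\sum_{t=k+1}^{k+\ell}(X_{t+\ell}-X_t),\qquad
Y^\pm_\ell(k):=y_\ell(k)\pm y_\ell(k+\ell),\qquad Y_\ell:=(Y_\ell^+,Y_\ell^-).
\]
Since $|a|+|b|=\max(|a+b|,|a-b|)$, the IR statistic of $(X_1,\dots,X_N)$ is, for $3\ell<N$,
\[
IR_N(\ell):=\frac1{N-3\ell}\sum_{k=0}^{N-3\ell-1}\psi\big(Y_\ell(k)\big),\qquad
\psi(x,y):=\min(1,|x/y|).
\]
Write $\mu_\ell:=\E[IR_N(\ell)]$ and $\xi_N(\ell):=\sqrt{N/\ell}\,(IR_N(\ell)-\mu_\ell)$. The letters $c,C$
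denote positive constants that depend neither on $N$ nor on the scales. Our main tool is the following.

\begin{prop}\label{key}
There is $\delta\in(0,1/2)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\ell\le\ell'\le N/4$, then $|\Cov(\xi_N(\ell),\xi_N(\ell'))|\le C(\ell/\ell')^\delta$.
\item[(ii)] Let $F=\sum_ia_i\xi_N(\ell_i)$, where $\sum_i|a_i|\le1$ and $\ell_i\le\ell\le N/4$. Let $G$ be
centered Gaussian with the variance of $F$. Then, for every $1$-Lipschitz function $\chi$ with $|\chi|\le1$,
\[
|\E\chi(F)-\E\chi(G)|\le C(\ell/N)^{\delta/16}.
\]
\end{enumerate}
\end{prop}

Put $\varphi_\pm(x):=(1-e^{\mathrm ix})^2(1\pm e^{\mathrm ix})$. Let $Z_j=(Z_j^+,Z_j^-)$, $j\ge1$, be jointly
stationary, continuous, centered Gaussian processes on $\R$ such that, for all signs
$\varepsilon,\varepsilon'$,
\begin{equation}\label{covZ}
\Cov\big(Z_i^{\varepsilon}(\tau),Z_j^{\varepsilon'}(0)\big)
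=\int_\R e^{\mathrm i\tau x}\varphi_\varepsilon(ix)\overline{\varphi_{\varepsilon'}(jx)}\,|x|^{-2d-2}dx .
\end{equation}
Fix $p\ge1$ and define $\Gamma_p(d):=(\sigma_{i,j}(d))_{1\le i,j\le p}$ by
\[
\sigma_{i,j}(d):=\int_\R\Cov\big(\psi(Z_i(\tau)),\psi(Z_j(0))\big)d\tau .
\]

\begin{rem}
Up to a constant factor, $Z_j^\pm(\tau)$ is $Z_d^{(j)}(\tau)\pm Z_d^{(j)}(\tau+j)$ in the notation of Bardet
and Dola. Here $Z_d^{(j)}$ is the second difference at lag $j$ of a fractional Brownian motion, integrated
once if $d>1/2$. In formula (2.4) of Bardet and Dola (2012b), $\int_0^1$ should accordingly read $\int_0^j$,
with the corresponding change at $d=1/2$.
\end{rem}

\begin{prop}\label{MCLT}
As $\min(m,N/m)\to\infty$,
\[
\sqrt{N/m}\,\big(IR_N(jm)-\mu_{jm}\big)_{1\le j\le p}\law\mathcal N(0,\Gamma_p(d)),
\]
and the covariance matrices converge. Moreover $\Gamma_p$ is continuous and positive definite on $(-1/2,5/4)$.
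\end{prop}

The limit of $\mu_\ell$ is the function $\Lambda_0(d):=\Psi(\theta(d))$ of Surgailis {\it et al.} (2008), where
\[
\Psi(\theta):=\frac2\pi\arctan\theta+\frac\theta\pi\log(1+\theta^{-2}),\quad
\theta(d):=\sqrt{\frac{1+r(d)}{1-r(d)}},\quad
r(d):=\frac{9^{d+1/2}-9}{2(4^{d+1/2}-4)}-2,
\]
and $r(1/2)$ is defined by continuity. Put
\[
\kappa:=\frac{c_1}{c_0}+\frac16\,\mathbf 1_{\beta=2},\qquad
b(\ell):=\begin{cases}\ell^{-\beta}&\text{if }\beta<2d+1,\\ \ell^{-\beta}\log\ell&\text{if }\beta=2d+1.\end{cases}
\]

\begin{property}\label{bias}
The function $\Lambda_0$ is smooth on $(-1/2,3/2)$, with $\Lambda_0'>0$. There is $K=K(d,\beta)<0$ such that
$\mu_\ell=\Lambda_0(d)+(\kappa K+o(1))\,b(\ell)$ as $\ell\to\infty$.
\end{property}

Let $\widehat d_N(\ell):=\Lambda_0^{-1}(IR_N(\ell))$, $\Sigma(d):=\Lambda_0'(d)^{-2}\Gamma_p(d)$ and
$J:=(1,\dots,1)^\intercal$. The generalized least squares estimator and its limiting variance are
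\[
\widetilde d_N(m):=\frac{J^\intercal\Sigma(\widehat d_N(m))^{-1}\big(\widehat d_N(jm)\big)_{1\le j\le p}}
{J^\intercal\Sigma(\widehat d_N(m))^{-1}J},\qquad
\sigma_p^2(d):=\Lambda_0'(d)^{-2}\big(J^\intercal\Gamma_p(d)^{-1}J\big)^{-1}.
\]
An estimator may be given any value on the event where its formula is undefined.

\begin{thm}\label{fixed}
Suppose that $\min(m,N/m)\to\infty$ and $\sqrt{N/m}\,b(m)\to0$, as happens when $m\sim CN^\alpha$ with
$(1+2\beta)^{-1}<\alpha<1$. Then
\[
\sqrt{N/m}\,\big(\widehat d_N(jm)-d\big)_{1\le j\le p}\law\mathcal N(0,\Sigma(d)),\qquad
\sqrt{N/m}\,\big(\widetilde d_N(m)-d\big)\law\mathcal N(0,\sigma_p^2(d)).
\]
\end{thm}

\section{The adaptive estimator}\label{Adapt}

Let $p\ge3$ and $\cU:=\Lambda_0((-1/2,5/4))$, an open interval whose closure lies in $(0,1)$. For $x\in\R^p$
with $x_1\in\cU$ and all $z_j:=\Lambda_0^{-1}(x_j)$ defined, set
\[
Q(x):=\min_{t\in\R}\,(z-tJ)^\intercal\Sigma(z_1)^{-1}(z-tJ).
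\]
Set $Q(x):=+\infty$ for all other $x$. With $m_k:=[e^k]$, let $\widehat k_N$ be the smallest minimizer of
\[
Q_N(k):=Q\big((IR_N(jm_k))_{1\le j\le p}\big)
\]
over the integers $k\ge2$ with $3pm_k<N$. This is the criterion of Bardet and Dola, minimized over all the
points of their grid at which it is defined. Their estimator is
\[
\widetilde d_N^{IR}:=\widetilde d_N\big([N^{\widetilde\alpha_N}]\big),\qquad
\widetilde\alpha_N:=\widehat\alpha_N+\frac{6\,\widehat\alpha_N}{(p-2)(1-\widehat\alpha_N)}\,
\frac{\log\log N}{\log N},\qquad \widehat\alpha_N:=\frac{\widehat k_N}{\log N}.
\]
The two nondegeneracy conditions are:
\begin{enumerate}
\item[(C1)] $\kappa\ne0$.
\item[(C2)] For each $k\ge2$, $Q$ is bounded away from $0$ near the point $(\mu_{jm_k})_{1\le j\le p}$.
\end{enumerate}
When $Q$ is finite at that point, (C2) only asks that its $p$ coordinates are not all equal.

Where $Q$ is finite, $Q(x)\ge(z_1-z_2)^2/(2\|\Sigma(z_1)\|)$. Since $\Lambda_0$ is bounded and locally
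Lipschitz, for every compact $\mathcal K\subset\cU$ there is $c_{\mathcal K}>0$ such that
\begin{equation}\label{lower}
Q(x)\ge c_{\mathcal K}\,(x_1-x_2)^2\qquad\text{whenever }x_1\in\mathcal K .
\end{equation}
By Property \ref{bias}, (C1) therefore implies (C2) for all but finitely many $k$.

Let $k_N$ be the integer part of $(1+2\beta)^{-1}(\log N+2\cdot\mathbf 1_{\beta=2d+1}\log\log N)$, and put
$v_N:=(e^{k_N}/N)^{1/2}$. This index balances bias and standard deviation: $b(m_{k_N})\asymp v_N$.

\begin{prop}\label{tight}
Under (C1) and (C2), $\widehat k_N-k_N$ is bounded in probability. In particular
$\widehat\alpha_N\to(1+2\beta)^{-1}$ in probability.
\end{prop}

\begin{thm}\label{main}
Under (C1) and (C2),
\begin{equation}\label{CLT}
\sqrt{N/N^{\widetilde\alpha_N}}\,\big(\widetilde d_N^{IR}-d\big)\law\mathcal N\big(0,\sigma_p^2(d)\big).
\end{equation}
Moreover $N^{\beta/(1+2\beta)}(\log N)^{-\rho}\,|\widetilde d_N^{IR}-d|$ tends in probability to $0$ if
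$\rho>\rho_0$, and to $\infty$ if $\rho<\rho_0$, where
\[
\rho_0:=\frac3{2(p-2)\beta}+\frac{\mathbf 1_{\beta=2d+1}}{1+2\beta}.
\]
\end{thm}

\begin{rem}
For $d\ge1/2$, Bardet and Dola (2012b) state the convergence to $0$ for $\rho>2(1+3\beta)/((p-2)\beta)$. This
threshold exceeds $\rho_0$ unless $d=1/2$, $\beta=2$ and $p\ge34$. In that case Theorem \ref{main} shows
that it is too small.
\end{rem}

\begin{rem}
Condition (C2) serves only to show that $\widehat k_N\to\infty$ in probability. Under (C1), Theorem
\ref{main} thus holds whenever $\widehat\alpha_N$ is consistent. It also holds without (C2) if the grid
starts at an index that tends to infinity and is $o(\log N)$.
\end{rem}

The last statement justifies the two conditions. It is not used in the proof of Theorem \ref{main}.

\begin{prop}\label{counter}
For every $p\ge3$, the CLT \eqref{CLT} fails for some process satisfying (C1), and for some process
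satisfying (C2). Both have $d=1$ and satisfy the further bound $|f'(\lambda)|\le C|\lambda|^{-1}$ required by
Bardet and Dola (2012b).
\end{prop}

\section{Proofs}\label{proofs}

Multiplying $X$ by a constant does not change $IR_N$, so we take $c_0=1$. Then
\begin{equation}\label{g}
g(\lambda):=\frac{f(\lambda)}{|1-e^{\mathrm i\lambda}|^{2\nu}}
=|\lambda|^{-2d-2}\big(1+|\lambda|^\beta h(\lambda)\big),\qquad h\text{ bounded},\quad
\lim_{\lambda\to0}h(\lambda)=\kappa .
\end{equation}
Summing geometric series gives, for both values of $\nu$,
\begin{equation}\label{covY}
\Cov\big(Y_\ell^\varepsilon(k),Y_{\ell'}^{\varepsilon'}(0)\big)=\int_{-\pi}^\pi e^{\mathrm ik\lambda}
\varphi_\varepsilon(\ell\lambda)\overline{\varphi_{\varepsilon'}(\ell'\lambda)}\,g(\lambda)d\lambda .
\end{equation}
The weights $w_\pm:=|\varphi_\pm|^2$ are at most $C\min(1,x^4)$, and
\begin{equation}\label{w}
w_+(x)=4-2\cos x-4\cos2x+2\cos3x,\qquad w_-(x)=20-30\cos x+12\cos2x-2\cos3x .
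\end{equation}
Substitute $\lambda=x/m$ in \eqref{covY}. By dominated convergence, as $m\to\infty$,
\begin{equation}\label{fdd}
\big(m^{-d-1/2}\,Y_{jm}([m\tau])\big)_{j,\tau}\longrightarrow\big(Z_j(\tau)\big)_{j,\tau}
\end{equation}
in the sense of covariances, hence of finite-dimensional distributions. In particular
\[
V_\pm(\ell):=\Var\,Y^\pm_\ell(0)\sim M_\pm(d)\,\ell^{2d+1},\qquad M_\pm(d):=\int_\R w_\pm(x)|x|^{-2d-2}dx .
\]
The sum and the difference of two variables of equal variance are uncorrelated. So the vector $W_\ell(k)$
with coordinates $W_\ell^\pm(k):=Y^\pm_\ell(k)/\sqrt{V_\pm(\ell)}$ is standard Gaussian in $\R^2$, and
\[
\psi(Y_\ell(k))=\psi_\ell(W_\ell(k)),\qquad \psi_\ell(x,y):=\psi(\theta_\ell x,y),\qquad
\theta_\ell:=\sqrt{V_+(\ell)/V_-(\ell)}\in[c,C].
\]
Norms $\|u\|_2$ of functions on $\R^2$ refer to the standard Gaussian measure. We write $|\cdot|$ for the
Euclidean norm of a vector or matrix, and $\|\cdot\|$ for the operator norm.

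\begin{proof}[Proof of Proposition \ref{key}]
{\bf Step 1: H\"older's inequality.} The spectral density $s_\ell^\pm(\lambda)=w_\pm(\ell\lambda)
g(\lambda)/V_\pm(\ell)$ of $W_\ell^\pm$ satisfies
\[
s^\pm_\ell(\lambda)\le C\ell\,s(\ell\lambda),\qquad s(x):=\min(1,x^4)|x|^{-2d-2}.
\]
As $-1/2<d<5/4$, we have $s\in L^1(\R)\cap L^q(\R)$ for some $q\in(2,\infty)$. Let $q'$ be the conjugate
exponent and $\delta:=1/2-1/q$. Then
\[
\|s_\ell^\pm\|_{L^q}\le C\ell^{1/2+\delta},\qquad \|s_\ell^\pm\|_{L^{q'}}\le C\ell^{1/2-\delta}.
\]
For $R_{\ell,\ell'}(k):=\E[W_\ell(k)W_{\ell'}(0)^\intercal]$, Parseval's identity and H\"older's inequality give
\begin{equation}\label{parseval}
\sum_{k\in\Z}|R_{\ell,\ell'}(k)|^2=2\pi\sum_{\varepsilon,\varepsilon'}\int_{-\pi}^\pi
s_\ell^\varepsilon\,s_{\ell'}^{\varepsilon'}\,d\lambda\le C\sqrt{\ell\ell'}\,(\ell/\ell')^\delta .
\end{equation}
Let $\xi_N(\ell,u)$ denote $\xi_N(\ell)$ with $\psi_\ell$ replaced by an even function $u$, and centered
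accordingly. By Lemma \ref{gauss}(a) and \eqref{parseval}, for $\ell\le\ell'\le N/4$,
\begin{equation}\label{cov}
|\Cov(\xi_N(\ell,u),\xi_N(\ell',u'))|\le C(\ell/\ell')^\delta\,\|u\|_2\|u'\|_2 .
\end{equation}
This proves (i). Next, for $a\in\R^N$, the function $|\sum_{k<N}a_ke^{\mathrm ik\lambda}|^2$ has integral
$2\pi|a|^2$ and is at most $N|a|^2$. Its $L^{q'}$ norm is thus at most $CN^{1/q}|a|^2$, and H\"older's
inequality gives
\begin{equation}\label{op}
\Var\Big(\sum_{k=0}^{N-1}a_kW_\ell^\pm(k)\Big)\le C\sqrt{N\ell}\,(\ell/N)^\delta\,|a|^2 .
\end{equation}

\noindent{\bf Step 2: smoothing.} Let $P_tu(z):=\E\,u(e^{-t}z+\sqrt{1-e^{-2t}}\,W)$, with $W$ standard
Gaussian, be the Ornstein--Uhlenbeck semigroup, and let $0<t\le1$. The function $P_t\psi_\ell$ is even and
smooth. Differentiating the Gaussian kernel gives $\|\nabla^2P_t\psi_\ell\|\le C/t$ everywhere.

The function $\psi_\ell$ is homogeneous of degree $0$ and Lipschitz on the unit circle, so
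$|\psi_\ell(z)-\psi_\ell(z')|\le C|z-z'|/|z|$. Since $0\le\psi_\ell\le1$ and $\E|W|^{-1}<\infty$ in the plane,
\[
\|\psi_\ell-P_t\psi_\ell\|_2^2\le\E|\psi_\ell(W)-P_t\psi_\ell(W)|\le C\sqrt t .
\]
By \eqref{cov}, the variable $F_t:=\sum_ia_i\,\xi_N(\ell_i,P_t\psi_{\ell_i})$ satisfies
$\E(F-F_t)^2\le C\sqrt t$.

\medskip\noindent{\bf Step 3: Gaussian approximation.} Write all the vectors $W_{\ell_i}(k)$ as linear
functions of one finite-dimensional standard Gaussian vector $\zeta$, and put $\eta:=(\ell/N)^\delta$. As a
function of $(W_{\ell_i}(k))_k$, the variable $\xi_N(\ell_i,P_t\psi_{\ell_i})$ has a block diagonal Hessian
of norm at most $C/(t\sqrt{N\ell_i})$. By \eqref{op}, the map $\zeta\mapsto(W_{\ell_i}(k))_k$ has squared
norm at most $C\eta\sqrt{N\ell_i}$. Hence, differentiating in $\zeta$,
\[
\|\nabla^2F_t\|\le C\eta/t\quad\text{everywhere}.
\]
Each $W_{\ell_i}(k)$ is standard, so $F_t=P_tF$ for the semigroup acting on $\zeta$. If $F^{(n)}$ is the
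component of degree $n$ in the Hermite expansion of $F$, then
\[
\E|\nabla F_t|^2=\sum_{n\ge1}ne^{-2nt}\,\E(F^{(n)})^2\le\Var(F)/t\le C/t .
\]
The Gaussian Poincar\'e inequality gives $\Var(|\nabla F_t|^2)\le C(\eta/t)^2\,\E|\nabla F_t|^2$. Thus
$\E|\nabla F_t|^4\le C/t^4$.

Let $G_t$ be centered Gaussian with variance $\sigma_t^2:=\Var\,F_t$. By the Lipschitz property of $\chi$
and by Lemma \ref{gauss}(b),
\[
|\E\chi(F_t)-\E\chi(G_t)|\le C\min\big(\sigma_t,\ \eta\,t^{-2}\sigma_t^{-2}\big)\le C(\eta/t^2)^{1/3}.
\]
By Step 2, replacing $F_t,G_t$ by $F,G$ costs at most $Ct^{1/4}$. Taking $t=\eta^{1/4}$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{MCLT}]
Grouping the terms by lag gives
\[
\frac Nm\Cov\big(IR_N(im),IR_N(jm)\big)=\int_\R\omega_{N,m}(\tau)\,
\Cov\big(\psi(Y_{im}([m\tau])),\psi(Y_{jm}(0))\big)d\tau ,
\]
where the weights $\omega_{N,m}$ are uniformly bounded and tend to $1$ pointwise. The integrand converges
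pointwise by \eqref{fdd}, as $\psi$ is bounded and continuous off the origin. By Lemma \ref{gauss}(a) it is
dominated by $C|R_{im,jm}([m\tau])|^2$, which also converges pointwise. The integrals of these majorants
converge to the integral of their limit. To see this, substitute $\lambda=x/m$ in the identity in
\eqref{parseval}, dominate by $Cs(x)^2$, and apply Plancherel's theorem to \eqref{covZ}.

Dominated convergence with varying majorants (Pratt, 1960) now gives the limit $\sigma_{i,j}(d)$. The CLT
follows from Proposition \ref{key}(ii) and the Cram\'er--Wold device. The same domination argument, applied
to \eqref{covZ} along a sequence $d_n\to d$, shows that $\Gamma_p$ is continuous.

It remains to prove positivity. Put $\theta^2=M_+(d)/M_-(d)$. The function $\psi(\theta x,y)$ is a
nonconstant, nondecreasing function of $|x/y|$. It is therefore orthogonal to $xy$ and to $x^2+y^2-2$, and its
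Hermite component of degree two is $c(x^2-y^2)$ with $c>0$. Split $\sum_ju_j\psi(Z_j(\tau))$ into its
component of degree two and a remainder. These are uncorrelated stationary processes with integrable
covariances, and such a covariance has a nonnegative integral. Keeping the first process and using
Plancherel's theorem, we get
\[
u^\intercal\Gamma_p(d)u\ge4\pi c^2\int_\R\Big[\sum_{j=1}^p\frac{u_j}{j^{2d+1}}
\Big(\frac{w_+(jx)}{M_+(d)}-\frac{w_-(jx)}{M_-(d)}\Big)\Big]^2|x|^{-4d-4}dx .
\]
If $j$ is the largest index with $u_j\ne0$, then by \eqref{w} the coefficient of $\cos3jx$ in the bracket is
nonzero. So the integral is positive.
\end{proof}

\begin{proof}[Proof of Property \ref{bias}]
The ratio $W_\ell^+/W_\ell^-$ is a standard Cauchy variable, so
\[
\mu_\ell=\frac2\pi\int_0^\infty\frac{\min(1,\theta_\ell x)}{1+x^2}dx=\Psi(\theta_\ell),\qquad
\Psi'(\theta)=\frac1\pi\log(1+\theta^{-2})>0 .
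\]
For $|d|<1/2$, the integral $\int(1-\cos jx)|x|^{-2d-2}dx$ is proportional to $j^{2d+1}$. Hence \eqref{w}
gives $(M_+-M_-)/(M_++M_-)=r$, that is, $M_+(d)/M_-(d)=\theta(d)^2$. By analyticity this holds on
$(-1/2,3/2)$. Moreover $2r(d)+4$ is the slope of the chord of the strictly convex function $x^{\log_23}$
between $4$ and $4^{d+1/2}$. So $r$ is smooth with $r'>0$ on $\R$, which proves the first assertion.

By \eqref{g} and \eqref{covY},
\begin{equation}\label{V}
\ell^{-2d-1}V_\pm(\ell)=M_\pm(d)+O(\ell^{-2d-1})
+\ell^{-\beta}\int_{|x|<\pi\ell}w_\pm(x)|x|^{\beta-2d-2}h(x/\ell)\,dx .
\end{equation}
The right side equals $M_\pm(d)+(\kappa B_\pm+o(1))\,b(\ell)$ for constants $B_\pm>0$. If $\beta<2d+1$,
dominated convergence gives $B_\pm=M_\pm(d-\beta/2)$. If $\beta=2d+1$, replacing $h$ by $\kappa$ changes the
integral by $o(\log\ell)$. Then $B_\pm$ is twice the mean value of $w_\pm$, and $B_+/B_-=1/5=\theta(-1/2)^2$.
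In both cases $B_+/B_-=\theta(d-\beta/2)^2$, so
\[
\theta_\ell^2=\theta(d)^2+\Big(\kappa\,\frac{B_-}{M_-(d)}\big(\theta(d-\beta/2)^2-\theta(d)^2\big)+o(1)\Big)b(\ell).
\]
As $\theta$ is strictly increasing and $\Psi'>0$, the expansion follows with $K<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
By Property \ref{bias}, we may center at $\Lambda_0(d)$ in Proposition \ref{MCLT}. The delta method gives the
first limit. The second follows by Slutsky's lemma, because $\Sigma^{-1}$ is continuous.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tight}]
Proposition \ref{key}(i) and Property \ref{bias} give $IR_N(jm_{k_N})=\Lambda_0(d)+O_P(v_N)$, so
$Q_N(k_N)=O_P(v_N^2)$. Fix $A>0$ and call $k$ \emph{competitive} if $Q_N(k)\le Av_N^2$. It suffices to show that
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\Prob\big(\text{some $k$ with $|k-k_N|>L$ is competitive}\big)=0 .
\]
Constants below may depend on $A$, but not on the integer $L$.

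\medskip\noindent{\bf Step 1: $k\le L$.} For fixed $k$, $IR_N(jm_k)\to\mu_{jm_k}$ in probability by
Proposition \ref{key}(i). By (C2), the probability that $k$ is competitive tends to $0$.

\medskip\noindent{\bf Step 2: $L<k\le\log N-L$.} Let $D_k:=IR_N(m_k)-IR_N(2m_k)$, and fix a compact
neighborhood $\mathcal K\subset\cU$ of $\Lambda_0(d)$. For $L$ large, Proposition \ref{MCLT}, Property
\ref{bias}, (C1) and Chebyshev's inequality give
\[
ce^k/N\le\Var\,D_k\le Ce^k/N,\qquad |\E D_k|\ge c\,b(m_k),\qquad
\Prob(IR_N(m_k)\notin\mathcal K)\le Ce^k/N .
\]
If $IR_N(m_k)\in\mathcal K$ and $k$ is competitive, then $|D_k|\le A'v_N$ by \eqref{lower}, where
$A':=\sqrt{A/c_{\mathcal K}}$.

For $k<k_N-L$ we have $b(m_k)\ge ce^{\beta L/2}v_N$. So $|\E D_k|\ge2A'v_N$ once $L$ is large, and
Chebyshev's inequality gives
\[
\Prob(|D_k|\le A'v_N)\le Ce^{k-k_N}.
\]
For $k>k_N+L$, the event $|D_k|\le A'v_N$ confines $F:=\frac13\sqrt{N/m_k}\,(D_k-\E D_k)$ to a deterministic
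interval of length at most $Ce^{(k_N-k)/2}$. Bound the indicator of this interval by a trapezoidal function
with ramps of width $(e^k/N)^{\delta/32}$. Since $\Var\,F\ge c$, Proposition \ref{key}(ii) gives
\[
\Prob(|D_k|\le A'v_N)\le Ce^{(k_N-k)/2}+C(e^k/N)^{\delta/32}.
\]
All these bounds are geometric in $k$, and their sum is at most $Ce^{-\delta L/32}$.

\medskip\noindent{\bf Step 3: $k>\log N-L$.} There are at most $L$ such indices, so it is enough to treat
one arbitrary sequence $k=k(N)$ of them. Passing to a subsequence, assume that $N/m_k\to T\in[3p,\infty)$.
By \eqref{fdd} and bounded convergence, the joint moments of $(IR_N(m_k),IR_N(2m_k))$ converge to those of
$(I_1,I_2)$, where
\begin{equation}\label{I}
I_j:=\frac1{T-3j}\int_0^{T-3j}\psi(Z_j(\tau))\,d\tau .
\end{equation}
The variables are bounded, so they converge in law. Fix $\eta>0$. If $N$ is large and $k$ is competitive,
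then by \eqref{lower} the pair lies in the closed set
\[
\big\{(x_1,x_2):\ x_1\in\overline{\cU},\ \min\big(\mathrm{dist}(x_1,\partial\cU),|x_1-x_2|\big)\le\eta\big\}.
\]
Let $N\to\infty$ and then $\eta\to0$. The upper limit of the probability that $k$ is competitive is at most
$\Prob(I_1\in\partial\cU)+\Prob(I_1=I_2<1)$. This is $0$ by Lemma \ref{atoms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $L$. For $|i|\le L$, let $n_i$ be the deterministic value taken by $[N^{\widetilde\alpha_N}]$ when
$\widehat k_N=k_N+i$. Since $(k_N+i)/\log N\to(1+2\beta)^{-1}$,
\begin{equation}\label{ni}
n_i=e^{k_N}(\log N)^{\frac3{(p-2)\beta}+o(1)} .
\end{equation}
Thus $n_i/e^{k_N}\to\infty$ and $b(n_i)\le Cv_N$. So Theorem \ref{fixed} applies to
$\Delta_{N,i}:=\sqrt{N/n_i}\,(\widetilde d_N(n_i)-d)$.

Consider the two families $(\xi_N(jm_{k_N+i}))_{i,j}$ and $(\xi_N(jn_i))_{i,j}$, with $|i|\le L$ and
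$j\le p$. Any subsequence has a further subsequence along which their joint covariance matrix converges, as
do the bounded numbers $(\mu_{jm_{k_N+i}}-\Lambda_0(d))/v_N$. Along it, the two families have a jointly
Gaussian limit by Proposition \ref{key}(ii). Their limits are independent by Proposition \ref{key}(i) and
\eqref{ni}. The delta method gives
\begin{equation}\label{joint}
\big(v_N^{-2}Q_N(k_N+i),\ \Delta_{N,i}\big)_{|i|\le L}\law\big(Q_i^*,\ \Delta_i^*\big)_{|i|\le L},
\end{equation}
where each $\Delta_i^*$ has law $\mathcal N(0,\sigma_p^2(d))$ and is independent of the vector $Q^*$.

The Gaussian limit of $v_N^{-1}(\widehat d_N(jm_{k_N+i})-d)_j$ has covariance $e^i\Sigma(d)$. Hence $Q_i^*$
is $e^i$ times a noncentral $\chi^2_{p-1}$ variable. The $Q_i^*$ are quadratic polynomials in one standard
Gaussian vector. They are distinct polynomials, because their Hermite components of degree two have the
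distinct variances $2(p-1)e^{2i}$. So $Q^*$ almost surely has a unique minimizer $i^*$.

Let $i_N$ be the smallest minimizer of $Q_N(k_N+i)$ over $|i|\le L$. By the continuous mapping theorem,
$\Delta_{N,i_N}\law\Delta^*_{i^*}$. By independence, $\Delta^*_{i^*}$ has law $\mathcal N(0,\sigma_p^2(d))$.
This law does not depend on the subsequence, so the whole sequence converges.

On the event $|\widehat k_N-k_N|\le L$, the left side of \eqref{CLT} equals $(1+o(1))\Delta_{N,i_N}$. Letting
$L\to\infty$ and using Proposition \ref{tight} proves \eqref{CLT}. Finally, \eqref{ni} and Proposition
\ref{tight} give
\[
\sqrt{N^{\widetilde\alpha_N}/N}=N^{-\beta/(1+2\beta)}(\log N)^{\rho_0+o_P(1)} .
\]
Both assertions on the rate follow, as the limit in \eqref{CLT} has no atom at $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
{\bf 1. (C1) alone is not enough.} Let the increments of $X$ have spectral density
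\[
f(\lambda)=2-2\cos\lambda+\eta\cos(21p\lambda).
\]
For small $\eta>0$ it is positive, and $IG(1,2)$ holds with $c_0=\eta$ and $c_1>0$. So (C1) holds. At lags
below $21p$, the increments have the covariances of a differenced white noise. Hence
$\theta_\ell^2=1/3$ and $\mu_\ell=\Lambda_0(0)$ for $\ell\le7p$. As $m_2=7$, we get
$Q_N(2)=O_P(1/N)=o_P(v_N^2)$.

Steps 2 and 3 of the proof of Proposition \ref{tight} do not use (C2). Nor does \eqref{joint}, in which
$Q_i^*>0$ almost surely. Together they show that $\widehat k_N$ is bounded in probability. Consequently
$[N^{\widetilde\alpha_N}]=m_{\widehat k_N}$ with probability tending to $1$.

Each $\theta_\ell^2$ is a ratio of affine functions of $\eta$, equal to $1/3$ at $\eta=0$. Avoiding
countably many $\eta$, we may assume that no $\mu_\ell$ belongs to $\partial\cU\cup\{\Lambda_0(1)\}$. If
$\mu_{m_k}\notin\overline\cU$, then $\Prob(\widehat k_N=k)\to0$. If $\mu_{m_k}\in\cU$, then on
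$\{\widehat k_N=k\}$ the bound $Q_N(k)\le Q_N(2)$ forces
$\widetilde d_N(m_k)=\Lambda_0^{-1}(\mu_{m_k})+o_P(1)$, and this constant is not $1$. So
$\widetilde d_N^{IR}$ is not even consistent, and \eqref{CLT} fails.

\medskip\noindent{\bf 2. (C2) alone is not enough.} Take small $\gamma,\eta>0$, a real $1$-periodic
trigonometric polynomial $P$, and
\[
f(\lambda)=1+\eta|\lambda|^\gamma P(\log|\lambda|)+\eta|\lambda|^{3\gamma/2}.
\]
Then $IG(1,\beta)$ holds with $c_1=0$ for $\beta<\gamma$. As in \eqref{V}, a term $|\lambda|^z$ of $f$
contributes $H(z)\ell^{-z}$ to $\mu_\ell$ at first order, where $H(z)$ is a positive constant times
\[
\frac{M_+(1-z/2)}{M_+(1)}-\frac{M_-(1-z/2)}{M_-(1)} .
\]
This function is analytic for $0<\mathrm{Re}\,z<1$ and nonzero for real $z$. Avoiding countably many
$\gamma$, we have $H(\gamma+2\pi\mathrm in)\ne0$ for all $n\in\Z$. We can then choose $P$, independently of
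$\eta$, so that
\[
\mu_\ell-\Lambda_0(1)=\eta\ell^{-\gamma}\Pi(\log\ell)+\eta H(3\gamma/2)\ell^{-3\gamma/2}+O(\ell^{-2\gamma}),
\qquad \Pi(t):=\prod_{j=1}^p\sin^2\big(\pi(t-\log j)\big).
\]
At $\eta=0$, $X$ is a random walk and $\theta_\ell^2=(5\ell^2+1)/(3\ell^2+3)$, which increases strictly from
$1$ to $\theta(1)^2$. So for small $\eta$ outside a countable set, $\mu_\ell\in\cU$ and
$\mu_\ell\ne\mu_{2\ell}$ for all $\ell$. This gives (C2).

The proof of Proposition \ref{tight} uses the bias only at the scales $\ell=jm_k$, where
$\Pi(\log\ell)=O(\ell^{-2})$. It therefore applies with $3\gamma/2$ in place of $\beta$, and gives
$\widehat k_N=(1+3\gamma)^{-1}\log N+O_P(1)$. Thus $n:=[N^{\widetilde\alpha_N}]$ satisfies
\[
\log n=\widehat k_N+t_N+o_P(1),\qquad t_N:=\frac{2\log\log N}{(p-2)\gamma},\qquad
\sqrt{n/N}=n^{-3\gamma/2+o_P(1)} .
\]
Let $\omega_1,\dots,\omega_p$ be the least squares weights at $d=1$, whose sum is $1$. Then
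\[
n^\gamma\big(\widetilde d_N^{IR}-1\big)=\frac\eta{\Lambda_0'(1)}\sum_{j=1}^p\omega_j\,j^{-\gamma}\,
\Pi(t_N+\log j)+o_P(1).
\]
For small $\gamma$, this periodic function of $t_N$ has a positive mean. Every point of $[0,1]$ is a limit
point of $t_N$ modulo $1$. So the left side of \eqref{CLT} tends to $+\infty$ in probability along a
subsequence.
\end{proof}

\section*{Appendix}

The first lemma collects two general facts. Part (a) is a form of Lemma 1 of Arcones (1994). Part (b) is the
standard Gaussian case of Theorem 2.2 of Chatterjee (2009), which we quote.

\begin{lemma}\label{gauss}
(a) Let $W,W'$ be jointly Gaussian standard vectors of $\R^2$, and $R=\E[W(W')^\intercal]$. If $u,u'$ are
square integrable and even, then $|\Cov(u(W),u'(W'))|\le|R|^2\|u\|_2\|u'\|_2$.

(b) Let $\zeta$ be standard Gaussian in $\R^n$ and $F\in C^2(\R^n)$, with $\E F(\zeta)^4<\infty$ and
$\sigma^2=\Var\,F(\zeta)>0$. The total variation distance between $F(\zeta)$ and a Gaussian variable with
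the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}\,\big(\E|\nabla F(\zeta)|^4\big)^{1/4}\big(\E\|\nabla^2F(\zeta)\|^4\big)^{1/4}.
\]
\end{lemma}

\begin{proof}[Proof of (a)]
After rotating $W$ and $W'$, the matrix $R$ is diagonal, with entries $r_1,r_2\in[-1,1]$. The covariance is
then $\sum_{a\ne0}u_au'_a\,r_1^{a_1}r_2^{a_2}$, where $u_a,u'_a$ are the coefficients in the orthonormal
Hermite basis. Even functions have no term of degree one. Conclude by the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is needed only for the last few grid points, where $N/m$ stays bounded. Its proof follows
the idea of the criterion of Bouleau and Hirsch (1991): a derivative vanishes almost everywhere on a level set.

\begin{lemma}\label{atoms}
Let $T>6$ and let $I_1,I_2$ be given by \eqref{I}. For all real $u$ and $z$,
$\Prob(I_1-uI_2=z,\ I_1<1)=0$.
\end{lemma}

\begin{proof}
Let $e_0=(1,1)$, $e_1=(-1,-3)$, $e_2=(-1,3)$ and $e_3=(1,-1)$ be the Fourier coefficients of
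$(\varphi_+,\varphi_-)$. For $\chi\in C_c^\infty(\R)$ and $t\in\R$, consider the shift
\[
Z_j(\tau)\longmapsto Z_j(\tau)+t\sum_{n=0}^3e_n\,\chi(\tau+nj),\qquad j=1,2 .
\]
Since $\int|\widehat\chi(x)|^2|x|^{2d+2}dx<\infty$, \eqref{covZ} and the Cameron--Martin theorem show that the
shifted law is equivalent to the original one. Let $F(t)$ be the shifted value of $I_1-uI_2$.

For fixed $\tau$, the line described by the shifted $Z_j(\tau)$ almost surely avoids the origin. Also
$|\nabla\psi(x)|\le C/|x|$ almost everywhere, and $\sup_{x\in\R^2}\E|Z_j(\tau)+x|^{-1}<\infty$. By Fubini's
theorem, $F$ is almost surely locally absolutely continuous, with $F'(t)=\int_0^T\chi\,G_t\,d\tau$ for almost
every $t$. Here $G_t$ is the shifted value of
\[
G(\tau):=\sum_{j=1}^2a_j\sum_{n=0}^3\mathbf 1_{0<\tau-nj<T-3j}\ e_n\cdot\nabla\psi\big(Z_j(\tau-nj)\big),
\qquad a_1:=\frac1{T-3},\quad a_2:=\frac{-u}{T-6}.
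\]
Now $F'=0$ almost everywhere on $\{t:F(t)=z\}$. So $\Prob(F(t)=z,\ \int\chi G_t\ne0)=0$ for almost every $t$,
and hence for $t=0$ by equivalence of the laws. Let $\chi$ range over a countable family that is dense in
$C[0,T]$. It follows that, almost surely on $\{I_1-uI_2=z\}$, $G$ vanishes almost everywhere.

On the other hand, $\nabla\psi(x,y)$ equals $0$ if $|x|>|y|$, and $\pm(1/y,-x/y^2)$ if $0<|x|<|y|$. Fix
$\tau\in(0,T-3)$ and write the vectors $Z_j(\tau-nj)$ as linear functions of a standard Gaussian vector.
Almost surely on $\{\psi(Z_1(\tau))<1\}$, $G(\tau)$ equals one of finitely many rational functions of that
vector, each containing the term
\[
\pm a_1\,\frac{Z_1^-(\tau)-Z_1^+(\tau)}{Z_1^-(\tau)^2}.
\]
By \eqref{covZ}, neither $Z_1^+(\tau)$ nor any $Z_j^-(\tau-nj)$ with $(j,n)\ne(1,0)$ is proportional to
$Z_1^-(\tau)$. The pole of this term thus cannot cancel. So these rational functions are not identically
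zero, and they are almost surely nonzero.

By Fubini's theorem, almost surely $G(\tau)\ne0$ for almost every $\tau\in(0,T-3)$ with $\psi(Z_1(\tau))<1$.
On $\{I_1<1\}$ these $\tau$ form a set of positive measure. This proves the lemma.
\end{proof}

\end{document}
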